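\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\calH{{\mathcal H}}
\newcommand\binstretch{\textsc{Online Bin Stretching}\xspace}
\newcommand\algo{\textsc{Algorithm}\xspace}
\newcommand\adversary{\textsc{Adversary}\xspace}
\newcommand\rogame{\textsc{Rounded Game}\xspace}

\begin{document}

\title{Lower Bounds for the Rounded Game\\ of Online Bin Stretching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-6ex}
\hrule height 1.5pt
\vspace{4ex}

In \binstretch, a problem due to Azar and Regev~\cite{AR},
items are revealed one by one and each is put irrevocably into one of $m$ bins.
The whole input is promised to have a packing into $m$ unit bins.
We write $\alpha_m$ for the optimal \emph{stretching factor},
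the least bin size with which a deterministic online algorithm always succeeds.

Kellerer et al.~\cite{KK} proved that $\alpha_2=4/3$,
and $\alpha_m\ge 4/3$ holds for every $m\ge2$~\cite{AR}.
Computer searches~\cite{GA,BO,LR} have raised the lower bound to $56/41$ for $m=3$,
to $19/14$ for $m\in\{4,5\}$ and to $1.363$ for $m\in\{6,7,8\}$.
Algorithms designed by hand give $\alpha_3\le 11/8$~\cite{B3},
$\alpha_m\le 3/2$ for all $m$~\cite{BA} and $\alpha_m<1.495$ for large $m$~\cite{BL}.

Lieskovský~\cite{L} found algorithms by solving a finite game, \rogame,
whose parameters are $m$, a granularity $k$ and a target size $s$.
Let $R(m,k)$ be the least $s$ for which the player \algo wins.
Then $\alpha_m\le R(m,k)/k$, and the search gave the factors
$31/22$, $23/16$ and $19/13$ for four, five and six bins.
The limits of the method were left open.
Lhomme, Catusse and Brauner~\cite{LC} later proved that $R(m,k)/k$ tends to $\alpha_m$
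by bounding the loss from above.
The only general bound from below that we know of is $R(m,k)\ge\alpha_m k$.

The three computed results have something in common: all of them satisfy $3s=4k+5$.
We show that, at their granularities, the rules of the game allow nothing better.
Our first theorem says that the game is as accurate as possible for two bins,
while a third bin costs a whole unit.

\begin{theorem}\label{t:one}
For every $k\ge1$ we have $R(2,k)=\lceil 4k/3\rceil$.
If $m\ge3$ and $k\ge7$, then $R(m,k)\ge\lceil 4k/3\rceil+1$.
\end{theorem}

The second theorem reaches the line $3s=4k+5$ for four residues of $k$ out of six.

\begin{theorem}\label{t:two}
Let $k\bmod 6\in\{1,2,3,4\}$.
Suppose that $m=4$ and $k\ge22$, or $m=5$ and $k\ge16$, or $m\ge6$ and $k\ge13$.
Then $R(m,k)\ge(4k+5)/3$.
\end{theorem}

The constant $5$ cannot be increased,
since the results of~\cite{L} give equality at the start of each of the three ranges.

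\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Number of bins $m$ & 4 & 5 & 6\\
Granularity $k$ & 22 & 16 & 13\\
Lower bound on $R(m,k)$ from known bounds on $\alpha_m$ & 30 & 22 & 18\\
Our lower bound on $R(m,k)$ & 31 & 23 & 19\\
Upper bound on $R(m,k)$ computed in~\cite{L} & 31 & 23 & 19\\
\hline
\end{tabular}
\end{center}

The growth of the computed factors with $m$ is thus accounted for by the falling granularity.
At $k=13$ the game cannot certify less than $19/13>1.461$ even for three bins,
although $\alpha_3\le1.375$.
With many bins this granularity loses still more.

\begin{theorem}\label{t:three}
If $m\ge50$ and $k\le14$, then $R(m,k)\ge 3k/2$.
In this range the search cannot improve on the algorithm of~\cite{BA}, however long it runs.
\end{theorem}

These theorems bound what the search can certify. They give no new lower bound on $\alpha_m$,
and for $m\le8$ the bound $\alpha_m k$ overtakes them by $k=70$.
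They concern the rules of~\cite{L}, which are also those studied in~\cite{LC}.
The later conference version~\cite{L2} obtains the factors
$1.393$, $1.410$, $1.429$, $1.455$ and $1.462$ for $m=4,\ldots,8$, as quoted in~\cite{BL}.
We have not compared its rules with those of~\cite{L}.
Our proofs use no computer.

\section{Finishing a play of \rogame}

We recall the rules from~\cite{L}.
Each bin has an integer \emph{fill level}, initially $0$.
We write $V$ for the sum of the levels and $e$ for the number of bins of level $0$.
In a round, \adversary names a \emph{class} $c\in\{0,\ldots,k-1\}$
and a set of bins on which the item \emph{overflows}.
For $c=0$ this set must contain all bins.
\algo picks a bin, whose level grows by $c+1$ if the item overflows there and by $c$ otherwise.
The \emph{history} $\calH$ is the multiset of the non-zero classes sent so far.
\algo wins as soon as $V\ge mk$ or $\calH$ cannot be packed into $m$ bins of size $k-1$.
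\adversary wins if some level becomes at least $s$ while neither of these has happened.
A win for \adversary with target $s$ gives a win for every smaller target,
so it proves $R(m,k)\ge s+1$.

We call a move of class $c$ \emph{legal} if $V+c+1\le mk-1$
and $\calH$ together with $c$ can be packed into $m$ bins of size $k-1$.
All moves of our adversaries are legal.
It therefore does not matter whether an implementation
makes the two tests before or after the item is placed.

Throughout, let $b=s-k$.
Most of our strategies end with a batch of equal large items.
Comparing the number of large items that may still come with the number of bins
able to take them is a standard idea; see the threats and blocked bins of~\cite{BL}.
In \rogame there is an additional gain.
An item can overflow where this stops it from fitting,
and refrain from overflowing where this would only use up volume.

\begin{lemma}\label{l:finish}
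Let $t$ and $r$ be integers with $b\le t\le s-2$ and $0\le r<m$.
Let $f$ be the number of bins of level exactly $2t-s$.
\adversary wins by legal moves from any state in which
\begin{enumerate}
\item[(i)] more than $r$ bins have level at least $t$,
\item[(ii)] every bin has level at least $2t-s$,
\item[(iii)] $\calH$ can be packed into $r$ bins of size $k-1$ and $m-r$ bins of size $t-b$, and
\item[(iv)] $V+f+2\le rk+(m-r)(t-b+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\adversary sends items of class $s-t-1$, which lies between $1$ and $k-1$.
They overflow exactly on the bins whose level is at least $t$ or equal to $2t-s$.
Using a bin of level at least $t$ loses at once.
By (ii), any other bin has level at least $t$ after one such item.
By (i), there are at most $m-r-1$ such bins, so \algo loses within $m-r$ rounds.

As $(s-t-1)+(t-b)=k-1$, these $m-r$ items extend the packing in (iii).
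At most $f$ of the placements that do not lose are overflows.
All the moves are thus legal if
\[
V+f+(m-r)(s-t-1)+1\le mk-1,
\]
and this is (iv).
\end{proof}

We call the bins of size $t-b$ in (iii) \emph{slots}.
The following three observations will be used without further comment.
\begin{enumerate}
\item If $2t<s$, then (ii) holds and $f=0$. If $2t=s$, then (ii) holds and $f=e$.
\item Conditions (iii) and (iv) imply that $\calH$ passes the packing test and that $V\le mk-2$.
All moves leading to such a state were therefore legal.
\item A state that satisfies the lemma for $(k,s)$ also satisfies it for $(k+1,s+1)$,
with the same $t$ and $r$ and with $f=0$.
So if every play of a strategy ends by the lemma,
the strategy can be \emph{shifted} to $(k+j,s+j)$ for any $j\ge0$.
\end{enumerate}

Several strategies begin with a run of items of one class.
In such a run, $N_i$ denotes the number of bins with at least $i$ items
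and $n=\sum_{i\ge1}N_i$ the number of items sent.
\adversary fixes upper \emph{limits} on some of the $N_i$
and stops the run when a limit is first exceeded.
Each round raises exactly one $N_i$ by one,
so at that moment one limit is exceeded by one and the others still hold.

\section{Winning strategies}

The first proof adapts the two-bin algorithm and the $4/3$ lower bound of~\cite{KK,AR}.
The usual extension of that lower bound to more bins starts with items of full size.
We leave the further bins empty, which lets Lemma~\ref{l:finish} save volume on them.

\begin{proof}[Proof of Theorem~\ref{t:one}]
For two bins, $R(2,k)\ge\alpha_2k=4k/3$.
Let $s=\lceil4k/3\rceil$.
Once some bin has its level in $[2k-s,s-1]$, \algo wins by using only the other bin,
which cannot reach level $s$ while $V\le 2k-1$.
Until then \algo uses the first bin, unless the item would raise it to at least $s$.
The class $c$ of such an item satisfies $(2k-s-1)+c+1\ge s$, so $c\ge2s-2k\ge2k-s$.
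\algo puts it into the empty second bin, whose level is then in $[2k-s,k]\subseteq[2k-s,s-1]$.

Now let $m\ge3$ and $b\ge2$ satisfy $(m-2)(b-1)\ge2$, and let $(k,s)=(3b-2,4b-2)$.
\adversary sends two items of class $b-1$ that overflow exactly on the empty bins.
\begin{itemize}
\item If they go into different bins, we apply the lemma with $t=b$ and $r=1$.
Both items fit into one bin of size $3b-3$, and (iv) reads $2b+2\le3b+m-3$.
\item If they share a bin, its level is $2b-1=s/2$. We take $t=2b-1$ and $r=0$, so $f=m-1$.
Each item fits into a slot, and (iv) reads $2b+m\le mb$, which is our assumption.
\end{itemize}
By shifting, \adversary wins with $s=k+b$ for every $k\ge3b-2$.
For $k\ge7$ we may take $b=\lceil k/3\rceil\ge3$, which gives $s=\lceil4k/3\rceil$.
If $m\ge4$, the same choice of $b$ works for all $k\ge4$.
\end{proof}

The packing test undercounts each overflowing item by one.
Above, each slot held at most one item.
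For Theorem~\ref{t:two} we put two items into a slot and so gain twice as much.
The price is that such items are too small to block a bin alone,
and \adversary must keep going until \algo runs out of empty bins.

\begin{proof}[Proof of Theorem~\ref{t:two}]
For $k\equiv1\pmod3$ the claim is Theorem~\ref{t:one}.
The remaining granularities are $k=6x-4$ and $k=6x-3$,
where $x\ge5$ if $m=4$, $x\ge4$ if $m=5$ and $x\ge3$ if $m\ge6$.
We give a strategy for
\[
k=6x-4,\qquad s=8x-4,\qquad b=2x
\]
that always ends by Lemma~\ref{l:finish}.
Together with its shift by one it yields $R(m,6x-4)\ge8x-3$ and $R(m,6x-3)\ge8x-2$, as required.

\medskip\noindent\emph{At least five bins.}
Let $(p,q)=(2,1)$ for $m\in\{5,6\}$.
For $m\ge7$, let $q=\lfloor m/6\rfloor$ and $p=2q+1$.
Put
\[
A=5p-q-m-1,\qquad B=4q-p-1,\qquad C=m-p-q.
\]
We claim that $A,B\ge0$, $C\ge2$ and
\begin{equation}\label{e:abc}
(x-1)A\ge q+3,\qquad xB+m\ge5q+2,\qquad xC\ge m+2.
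\end{equation}
For $m=5$ we have $(A,B,C)=(3,1,2)$ and for $m=6$ we have $(A,B,C)=(2,1,3)$, so the claim holds.
For $m\ge7$ we have $A=9q+4-m\ge3q-1$, $B=2q-2$ and $C=m-3q-1\ge2$.
It then suffices to check \eqref{e:abc} for $x=3$, where it reads
$2m\le17q+5$, $m+q\ge8$ and $2m\ge9q+5$.
All three follow from $m\ge7$ and $6q\le m\le6q+5$.

\adversary sends items of class $x-1$ that overflow exactly on the bins with at most two items.
A bin with one, two, three or four items thus has level $x$, $2x$, $3x$ or $4x-1$.
The limits are $N_2\le p$, $N_3\le q$ and $N_4\le0$.
Let $n_0=m+p+q+1$.
When the run stops, $n\le n_0-e$ and $V\le nx$.
Note that six items fit into a bin of size $k-1$.
\begin{itemize}
\item If $N_2>p$, take $t=2x$ and $r=p$.
Since $n_0=6p-A$, condition (iii) holds.
Condition (iv) follows from $n_0x+2\le6px+m-5p$, which is the first inequality of \eqref{e:abc}.
\item If $N_3>q$, take $t=3x$ and $r=q$.
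A slot holds one item and $n_0=6q+(m-q)-B$, so (iii) holds.
Condition (iv) follows from $n_0x+2\le(m+5q)x+m-5q$, which is the second inequality of \eqref{e:abc}.
\item If $N_4>0$ and $e\ge1$, take $t=4x-2=s/2$ and $r=0$.
A slot holds two items and $n_0=2m-C+1\le2m$, so (iii) holds.
Here $V=nx-1$, and the third inequality of \eqref{e:abc} gives
\[
V+e+2\le(n_0-e)x+e+1\le(2m-C)x+2\le m(2x-1).
\]
\item If $N_4>0$ and $e=0$, take $t=4x-1$ and $r=0$.
Every level is at least $x>2=2t-s$, so (ii) holds and $f=0$.
Condition (iii) holds as before, and $V+2\le(2m-C+1)x+1\le2mx$ because $C\ge2$.
\end{itemize}

\noindent\emph{Four bins.}
Recall that now $x\ge5$.
\adversary sends at most seven items of class $x-1$
that overflow exactly on the bins with at most one item.
The possible non-zero levels are $x$, $2x$, $3x-1$ and $4x-2$.
The limits are $N_2\le2$, $N_3\le1$ and $N_4\le0$.
If all limits hold after seven items, the levels are $(3x-1,2x,x,x)$.
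In that case \adversary sends an eighth item, of class $x$, that overflows only on the fullest bin.
Any six of the items fit into a bin of size $k-1=6x-5$.
One of the following states is reached.
\begin{itemize}
\item Three bins have level at least $2x$, and $V\le8x-1$.
Take $t=2x$ and $r=2$. The items fit into two bins, and $V+2\le12x-6$.
\item Two bins have level at least $3x-1$, and $V\le8x-1$.
Take $t=3x-1$ and $r=1$.
Three items of class $x-1$ go into the slots and the others into one bin, and $V+2\le9x-4$.
\item The limit on $N_4$ is exceeded within the first seven items.
Take $t=4x-2=s/2$ and $r=0$. A slot holds two items.
Since $V=n(x-1)+N_1+N_2$ and $e=4-N_1$, we get $V+e+2\le7x+1\le8x-4$.
\item The eighth item goes into the fullest bin, so the levels are $(4x,2x,x,x)$.
Take $t=4x$ and $r=0$. As $2t-s=4<x$, condition (ii) holds and $f=0$.
A slot holds any two items, and $V+2=8x+2\le8x+4$.\qedhere
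\end{itemize}
\end{proof}

The last proof needs one more ingredient.
For $k=13$ the final items are small enough to go twice into an empty bin.
\adversary therefore first limits the number of empty bins and then blocks more bins than that.
The need to keep empty bins for pairs of large items also shapes the algorithms of~\cite{BA,BL}.

\begin{proof}[Proof of Theorem~\ref{t:three}]
We must show that \adversary wins with $s=\lceil3k/2\rceil-1$.
For $k\le2$ we have $s=k$, and one item of class $k-1$ that overflows everywhere wins.
For $k=3$, \adversary sends one item of class $0$, and the lemma applies with $t=1$ and $r=0$.
For $k\in\{4,\ldots,8\}$ and $k=10$ we have $s\le\lceil4k/3\rceil$,
so the proof of Theorem~\ref{t:one} applies.
Theorem~\ref{t:two} covers $k=14$.
Four games remain.

\medskip\noindent\emph{The game $(k,s)=(9,13)$.}
\adversary sends items of class $1$ that overflow everywhere.
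The limits are $N_2\le p=\lceil(m+4)/6\rceil$ and $N_3\le0$.
When the run stops, $n\le m+p+1$ and $V+2\le2m+2p+4$.
If $N_2>p$, take $t=4$ and $r=p$; then $n\le8p$ and $V+2\le m+8p$.
If $N_3>0$, take $t=6$ and $r=0$; then $n\le2m$ and $V+2\le3m$.

\medskip\noindent\emph{The games $(11,16)$ and $(12,17)$.}
We treat the first and obtain the second by shifting.
Let $q=\lceil(m+10)/11\rceil$ and $p=3q-2$.
Then $m+10\le11q\le m+20$, and $m\ge50$ gives $8q-1\le m$.
\adversary sends items of class $1$ that overflow exactly on the bins with zero, two or three items.
A bin with one to five items thus has level $2$, $3$, $5$, $7$ or $8$.
The limits are $N_3\le p$, $N_4\le q$ and $N_5\le0$.
When the run stops, $n\le2m+4q-1$ and
\[
V+e+2\le3m+2N_3+2N_4+N_5+2\le3m+8q-N_5.
\]
\begin{itemize}
\item If $N_3>p$, take $t=5$ and $r=p$.
Both $n\le10p$ and $3m+8q\le m+10p$ follow from $11q\ge m+10$.
\item If $N_4>q$, take $t=7$ and $r=q$.
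Then $n\le10q+2(m-q)$, and the right side of (iv) equals $3m+8q$.
\item If $N_5>0$, take $t=8=s/2$ and $r=0$.
Then $n\le3m$ and $V+e+2\le3m+8q-1\le4m$.
\end{itemize}

\noindent\emph{The game $(13,19)$.}
\adversary first sends at most $m$ items of class $2$ that overflow everywhere, so $V\le3m$.
The limits are $N_2\le p=\lceil(m+1)/6\rceil$ and $N_3\le0$.
If $N_2>p$, take $t=6$ and $r=p$; then $n\le6p$ and $3m+2\le m+12p$.
If $N_3>0$, take $t=9$ and $r=0$; each item fits into a slot and $3m+2\le4m$.

Otherwise all $m$ items are placed within the limits.
For some $d\le p\le(m+6)/6$ there are then $d$ bins of level $6$,
$d$ empty bins and $m-2d$ bins of level $3$.
\adversary now sends $2d+2$ items of class $5$ that overflow exactly on the bins of level at most $3$.
They may be followed by up to $m$ items of class $7$
that overflow exactly on the bins whose level is $3$ or at least $11$.

All these moves are legal.
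Next to an item of class $7$, a bin of size $12$ holds one item of class $5$ or two of class $2$,
and $2d+2+\lceil m/2\rceil\le m$.
Apart from a losing placement, the only further overflows occur on the $m-d$ bins
that had level at most $3$, and at most once on each.
So every move has
\[
V+c+1\le3m+5(2d+2)+7m+(m-d)+1=11m+9d+11\le13m-1.
\]

Suppose that \algo survives the items of class $5$.
Under these items a bin moves along one of the level sequences
$(0,6,11,16)$, $(3,9,14)$ and $(6,11,16)$.
Give a bin weight $-1$ if it is empty, $0$ if its level is $3$ or $6$,
$1$ if its level is $9$, and $2$ if its level is at least $11$.
In each sequence, a bin that has received $i$ items of class $5$ has gained weight at least $i$.
The total weight was $-d$, so it is now at least $d+2$.
Let $g$ and $h$ count the bins of level at least $9$ and at least $11$, respectively.
The total weight equals $g+h-e$, and hence $g\ge d+2$ or $h>e$.
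\begin{itemize}
\item If $g\ge d+2$, apply the lemma with $t=9$ and $r=d+1$.
Each of the $r$ bins holds the classes $5,5,2$, and each slot holds one item of class $2$.
Moreover $V+2\le3m+12r+2\le4m+9r$, since $3r+2\le m$.
\item If $h>e$, \adversary sends the items of class $7$.
A bin of level at least $11$ takes none of them, an empty bin takes two and any other bin takes one.
Only $m-h+e<m$ of them can be placed, so \algo loses.\qedhere
\end{itemize}
\end{proof}

\end{document}
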